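# The Price of a Fixed Output Kernel in Low-Rank Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace norm regularization exploits low-rank relations in structured prediction by means of an output kernel chosen in advance. We show that this choice has a statistical cost. For a class of losses that includes the Hamming, pairwise ranking and top-one losses, we construct problems of rank three on which the trace norm estimator loses a factor of order $\sqrt\kappa$, where $\kappa$ is the factorization norm of the loss. Once $\kappa$ exceeds a constant, this happens for every output kernel, even if the regularization parameter is chosen in hindsight. We then give a convex estimator that accesses the labels only through the loss. It adapts to the best output kernel, avoids the factor $\sqrt\kappa$, and has the minimax leading term. For the top-one loss on $T$ items, the worst-case constant of $n^{-1/4}$ is of order $1$ for the new estimator, of order $(\log T)^{1/4}$ for ridge regression, and at least of order $T^{1/4}$ for trace norm regularization.

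## 1 Introduction

Many structured prediction methods embed the labels in a Hilbert space, solve a regression problem there, and decode the result. With ridge regression, the final predictor minimizes a weighted sum of training losses whose weights depend only on the inputs (Ciliberto et al., 2016, 2020). This *loss trick* has a useful consequence. A loss admits many embeddings, but they all yield the same predictor, which therefore enjoys the best of their guarantees.

Luise et al. (2019) replaced the ridge penalty by the trace norm, so that related surrogate tasks can share information. They recovered a loss trick and proved an excess risk bound of order $n^{-1/4}$. Their weights, however, depend on the inner products between embedded labels, so the learner must commit to an output kernel. The same is true of the later reduced-rank methods of Brogat-Motte et al. (2020, 2022), which learn a projection inside a given output space.

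The rate $n^{-1/4}$ is shared by ridge regression, so the benefit of low rank lies in how the risk scales with the size and geometry of the problem. The goal of this work is to find how far that scaling can be improved, both for the trace norm estimator and for arbitrary estimators.

**Contributions.** We prove a lower bound for trace norm regularization that holds for every output kernel and along the whole regularization path (Thm. 3). For the linear and 0-1 output kernels of our main example, it matches the upper bound up to a constant. We then construct an estimator that needs no output kernel (Thm. 2). Its risk depends on the smallest normalized trace norm over all embeddings, and its leading term contains neither the size of the embedding nor the number of outputs (Thm. 4). Finally, we prove matching minimax lower bounds (Thm. 5).

For the top-one loss on $T$ items, the worst-case sample sizes needed to reach excess risk $\epsilon\to0$, on problems whose intrinsic trace norm (Def. 3) is at most one, are as follows.

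| Method | Sample size |
|---|---|
| Trace norm, any output kernel, any tuning | $\Omega(\epsilon^{-4}\,T)$ |
| Ridge regression, best tuning | $\Theta(\epsilon^{-4}\log T)$ |
| Alg. 1, and the minimax optimum | $\Theta(\epsilon^{-4}+\epsilon^{-3}\log T)$ |

Thus low rank does help, but penalizing the trace norm of a fixed embedding can be much worse than ignoring it.

**Paper Organization.** Sec. 2 recalls loss embeddings and the trace norm estimator. Sec. 3 presents the new estimator. Sec. 4 contains the lower and upper bounds, and Sec. 5 discusses their limits. Proofs are in the appendix.

## 2 Background

### 2.1 Loss Embeddings

Let $\mathcal Y$ (labels) and $\mathcal Z$ (predictions) be compact metric spaces. Let $\ell:\mathcal Z\times\mathcal Y\to\mathbb R$ be continuous and scaled so that $\max|\ell|=1$. We observe $n\ge4$ independent pairs $(x_i,y_i)$ from a distribution $\rho$. The conditional risks and the excess risk are
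$$h_z(x)=\mathbb E[\ell(z,y)\mid x],\qquad \Delta(f)=\mathbb E_x\big[h_{f(x)}(x)-\min_z h_z(x)\big].$$
If $\hat f(x)$ minimizes estimated scores $\hat h_z(x)$ over $z$, then
$$\Delta(\hat f)\le 2\,\mathbb E_x\sup_z|\hat h_z(x)-h_z(x)|.\tag{1}$$
For finite $\mathcal Z$, ties are broken by a fixed order.

The input feature map $\phi$ takes values in the unit ball of a separable Hilbert space $\mathcal H_X$. We write $C=\mathbb E\,\phi(x)\otimes\phi(x)$, denote its empirical version by $\hat C$, and put $\hat C_\mu=\hat C+\mu I$. In lower bounds, the inputs lie in the unit ball of $\ell_2$ and $\phi(x)=x$. The symbols $\|\cdot\|$, $\|\cdot\|_{\sf HS}$ and $\|\cdot\|_*$ denote the operator, Hilbert–Schmidt and trace norms. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Definition 1 (Embedding).** An embedding of $\ell$ is a pair of continuous maps $z\mapsto a_z$ and $y\mapsto\psi(y)$ into a separable Hilbert space $\mathcal H_Y$ such that $\ell(z,y)=\langle a_z,\psi(y)\rangle$. Its output kernel is $\langle\psi(y),\psi(y')\rangle$. We set
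$$\mathsf q=\max_z\|a_z\|,\qquad \mathsf m=\max_y\|\psi(y)\|,\qquad \kappa=\inf_{\text{embeddings}}\mathsf q\,\mathsf m .$$

This is the formulation of Ciliberto et al. (2020). The Structure Encoding Loss Functions (SELF) used by Luise et al. correspond to $\mathcal Z=\mathcal Y$ and $a_z=V^*\psi(z)$. The number $\kappa$ is the factorization norm $\gamma_2$ of the loss matrix (see e.g. Linial et al., 2007).

Our lower bounds concern the following losses.

**Definition 2 (Reversible loss).** A loss on finite sets is reversible if there is an involution $y\mapsto\bar y$ with $\ell(z,\bar y)=-\ell(z,y)$, and the zero function is a convex combination of the functions $\ell(z,\cdot)$.

The second condition is a normalization, since subtracting one function $\ell(z_0,\cdot)$ from the loss changes no excess risk. After centering and scaling, the Hamming loss and the pairwise ranking loss of Luise et al. are reversible.

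**Example 1 (Top-one loss).** A label $y\in\{\pm1\}^T$ records which of $T$ items are relevant. The learner recommends one item or none: $\ell(z,y)=-y_z$ for $1\le z\le T$, and $\ell(0,y)=0$. This loss is reversible and has $\kappa=\sqrt T$. Indeed, the linear embedding $\psi(y)=y$ has $\mathsf q=1$ and $\mathsf m=\sqrt T$. Conversely, for any embedding and uniform $y$, Bessel's inequality gives
$$T=-\sum_{z=1}^T\langle a_z,\mathbb E\,y_z\psi(y)\rangle\le\mathsf q\sqrt T\,\mathsf m .$$

### 2.2 Trace Norm Regularization

Fix an embedding and let $g_*(x)=\mathbb E[\psi(y)\mid x]$. The estimator of Luise et al. is
$$\hat G_\lambda\in\operatorname*{argmin}_G\ \frac1n\sum_{i=1}^n\|G\phi(x_i)-\psi(y_i)\|^2+2\lambda\|G\|_*,\qquad \hat f_\lambda(x)=\operatorname*{argmin}_z\,\langle a_z,\hat G_\lambda\phi(x)\rangle .\tag{2}$$
By Lagrange duality, the family $\lambda\ge0$ contains all the Ivanov estimators, which minimize the squared error subject to $\|G\|_*\le\gamma$.

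Suppose $g_*=G_*\phi$ with $\|G_*\|_*\le\gamma$. We will use the following simple form of the $n^{-1/4}$ guarantee for the Ivanov estimator:
$$\mathbb E\,\Delta(\hat f)\le(4+o(1))\ \mathsf q\sqrt{\gamma\,\mathsf m}\ n^{-1/4}.\tag{3}$$
To see it, put $\hat Z=\frac1n\sum_i\psi(y_i)\otimes\phi(x_i)$. First-order optimality gives
$$\|(\hat G-G_*)\hat C^{1/2}\|_{\sf HS}^2\le2\gamma\|\hat Z-G_*\hat C\|_{\sf HS},$$
and the right side has mean at most $2\gamma\mathsf m/\sqrt n$. Then (3) follows from (1) and Lemma 9.

## 3 Low-Rank Learning without an Output Kernel

The operator $G_*$ depends on the embedding, whereas the functions $h_z$ do not. We therefore measure low-rank structure directly on these functions, by the sum of the semi-axes of an ellipsoid that contains them.

**Definition 3 (Intrinsic trace norm).** Let $\Gamma(\rho)$ be the infimum of $\|S\|_*$ over Hilbert spaces $\mathcal K$, operators $S:\mathcal K\to\mathcal H_X$ and vectors $c_z\in\mathcal K$ with $\|c_z\|\le1$ such that, for almost every $x$,
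$$h_z(x)=\langle Sc_z,\phi(x)\rangle\quad\text{for all }z .$$

**Proposition 1.** *Every embedding with $g_*=G_*\phi$ satisfies $\Gamma(\rho)\le\mathsf q\|G_*\|_*$. If $\mathcal Z$ is finite, then $\Gamma(\rho)$ is the infimum of $\mathsf q\|G_*\|_*$ over all such embeddings and operators.*

**Algorithm.** The estimator works in $\hat{\mathcal H}=\operatorname{span}\{\phi(x_i)\}$. Every operator below is thus a matrix of size at most $n$, obtained from the input kernel matrix and the losses. We enclose the correlations between losses and inputs in an ellipsoid, which takes the place of $\hat Z$. We then apply the matrix Dantzig selector (Candès and Plan, 2011) to this ellipsoid, and choose the ellipsoid that makes the resulting trace norm smallest.

> **Algorithm 1.**
>
> **Input:** the sample and parameters $\mu,\varepsilon>0$.
>
> 1. Set $D=\hat C\hat C_\mu^{-1/2}$ and $b_z=\hat C_\mu^{-1/2}\,\frac1n\sum_i\ell(z,y_i)\phi(x_i)$.
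> 2. For $N\succ0$ on $\hat{\mathcal H}$, define $J(N)=\min\{\|F\|_*:\ \|DF-N^{-1/2}\|\le\varepsilon\}$.
> 3. Let $\hat N$ minimize $J(N)$ subject to $0\prec N\preceq\varepsilon^{-2}I$ and $\langle b_z,Nb_z\rangle\le2$ for all $z$. Let $\hat F$ attain $J(\hat N)$.
>
> **Return:** $\hat f(x)=\operatorname{argmin}_z\,\langle\hat F\hat N^{1/2}b_z,\phi(x)\rangle$.

**Theorem 2 (Loss Trick without an Output Kernel).** *The function $J$ is convex, so Step 3 is a convex program, and its minimum is attained. Moreover,*
$$\hat f(x)=\operatorname*{argmin}_z\sum_{i=1}^n\alpha_i(x)\,\ell(z,y_i),\qquad \alpha_i(x)=\tfrac1n\big\langle\hat F\hat N^{1/2}\hat C_\mu^{-1/2}\phi(x_i),\phi(x)\big\rangle .$$

The labels enter only through the values $\ell(z,y_i)$. In particular, the output kernel assumption of Luise et al. (their Asm. 1) is not needed.

## 4 Theoretical Analysis

We begin with the lower bound for (2). Given an embedding of a reversible loss, let $P_0$ be the orthogonal projector onto the span of all differences $\psi(y)-\psi(y')$. Let $P_1$ be the projector onto the orthogonal complement of all sums $\psi(y)+\psi(\bar y)$. Define
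$$\mathsf q_0=\max_z\|P_0a_z\|,\qquad \mathsf m_0=\max\{\|P_1\psi(y)\|:\ \ell(\cdot,y)\ne0\}.$$
These are centered versions of $\mathsf q$ and $\mathsf m$.

**Theorem 3 (Lower Bound for Every Output Kernel).** *Let $\ell$ be reversible. Fix $\gamma>0$ and an embedding with $\mathsf q_0\mathsf m_0\ge20$. For all large $n$ there is a distribution $\rho_n$ with $g_*=G_*\phi$ and*
$$\operatorname{rank}G_*\le3,\qquad\|G_*\|_*\le\gamma+3\mathsf m,\qquad\Gamma(\rho_n)\le2\mathsf q_0\gamma,$$
*such that, with probability tending to one,*
$$\inf_{\lambda\ge0}\Delta(\hat f_\lambda)\ \ge\ \frac{\mathsf q_0\sqrt{\gamma\,\mathsf m_0}}{160\,n^{1/4}} .\tag{4}$$
*Every embedding satisfies $\mathsf q_0\mathsf m_0\ge(\kappa-1)/2$. Consequently, if $\kappa\ge41$, then for every embedding and every $\Gamma>0$ there are problems of rank at most three with $\Gamma(\rho_n)\le\Gamma$ on which, with probability tending to one,*
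$$\inf_{\lambda\ge0}\Delta(\hat f_\lambda)\ \ge\ \frac{\sqrt{\kappa\,\Gamma}}{330\,n^{1/4}} .\tag{5}$$

The proof is in App. B. The example has two groups of inputs. On the first, the labels fluctuate along a direction that is long in the embedding, which forces $\lambda\gtrsim\mathsf m_0/\sqrt n$. On the second, the signal lies along a direction that is short in the embedding but matters for the loss. Such a $\lambda$ suppresses it.

Forcing a regularizer to overfit one block or underfit another is an idea used by Salakhutdinov and Srebro (2010) for matrix completion under non-uniform sampling. Related lower bounds for the squared error of penalized estimators are due to Zhang et al. (2017) and Bellec (2018). Here the obstruction comes from the loss, survives decoding, and applies to every Euclidean geometry on the outputs.

The next result shows that the factor $\sqrt\kappa$ can be avoided.

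**Theorem 4.** *Suppose that $\Gamma=\Gamma(\rho)<\infty$ and that $\operatorname{Var}(\ell(z,y)\mid x)\le\sigma^2$ for all $z$ and $x$, where $\sigma>0$. The choice $\sigma=1$ is always valid. Let $\delta\in(0,1)$ and assume that*
$$L=\log(2/\delta)+\min\{\log|\mathcal Z|,\ 64\kappa^4/\sigma^2\}$$
*is finite. Run Alg. 1 with $\mu=\sigma^2/L$ and $\varepsilon=4\sqrt{L/n}$. With probability at least $1-\delta$,*
$$\Delta(\hat f)\ \le\ 30\,\frac{\sqrt{\Gamma\sigma}}{n^{1/4}}+48\Big(\frac{\Gamma L}{n}\Big)^{1/3}+51\,\Gamma\sqrt{\frac{\log(2n/\delta)}{n}} .\tag{6}$$

The proof is in App. C. The algorithm does not need to know $\Gamma$. The theorem covers every SELF loss, including those with an infinite dimensional surrogate space.

**Discussion.** Fix an embedding and consider the class $\|G_*\|_*\le\gamma$ studied by Luise et al., with $\gamma\ge6\mathsf m$. Suppose that Thm. 3 applies and that $\mathsf q_0\asymp\mathsf q$ and $\mathsf m_0\asymp\mathsf m$. By (3) and (4), the asymptotic worst-case risk of their estimator is exactly of order $\mathsf q\sqrt{\gamma\mathsf m}\,n^{-1/4}$. No sharper analysis or better tuning can reduce it.

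On the same class, Prop. 1 and Thm. 4 give $\sqrt{\mathsf q\gamma}\,n^{-1/4}$, which is smaller by the factor $\sqrt{\mathsf q\mathsf m}\ge\sqrt\kappa$. In Example 1 this factor is $T^{1/4}$ for the linear kernel, where $P_0=P_1=I$. For the 0-1 kernel, which Luise et al. suggest for discrete outputs, we have $\mathsf q_0=\mathsf q=2^{T/2}$, $\mathsf m=1$ and $\mathsf m_0=1/\sqrt2$. The factor is then $2^{T/4}$.

The closest later upper bound that we know is due to Brogat-Motte et al. (2022). Under regularity assumptions different from ours, their reduced-rank estimator pays only for the noise in the leading directions of a fixed embedding, times a logarithm. The leading term of (6) pays only for the variance of a single loss value, has no logarithm, and uses the best embedding.

### 4.1 Minimax Rates

Nowak-Vila et al. (2019) computed embedding constants for many discrete losses, and asked how minimax rates depend on the size of the output space. For the low-rank class, define
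$$\mathfrak M_n(\Gamma)=\inf_{\hat f}\ \sup_{\rho:\,\Gamma(\rho)\le\Gamma}\mathbb E\,\Delta(\hat f).$$

**Theorem 5.** *Let $\Gamma\ge1$.*

*(i) For every reversible loss,*
$$\tfrac18\sqrt\Gamma\le\liminf_n n^{1/4}\,\mathfrak M_n(\Gamma)\le\limsup_n n^{1/4}\,\mathfrak M_n(\Gamma)\le30\sqrt\Gamma .$$

*(ii) For the top-one loss with $T\ge25$, and all $n$ with $\Gamma\le\sqrt n/\log n$,*
$$\mathfrak M_n(\Gamma)\asymp\min\Big\{1,\ \frac{\sqrt\Gamma}{n^{1/4}}+\Big(\frac{\Gamma\log T}{n}\Big)^{1/3}\Big\}.$$
*Alg. 1 attains the upper bounds in (i) and (ii).*

*(iii) For the same loss, there is a problem with $\Gamma(\rho)\le\Gamma$, of rank one in the linear embedding, on which ridge regression with any positive parameter has*
$$\mathbb E\,\Delta\ge\tfrac18\min\{1,\ \sqrt\Gamma\,(\log T/n)^{1/4}\}.$$
*For large $n$, suitably tuned ridge regression attains this order on the whole class.*

The proof is in App. D. Together with (5), Thm. 5 gives the table of Sec. 1.

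The proof also shows that the gain over ridge regression is lost on the convex hull of the class $\{\Gamma(\rho)\le\Gamma\}$, where the lower bound in (iii) holds for every estimator. The gain therefore relies on the non-convexity of the class. Alg. 1 is nevertheless a convex program, because it optimizes over ellipsoids.

## 5 Conclusions

For reversible losses, the best guarantee under a trace norm assumption has leading term of order $\sqrt\Gamma\,n^{-1/4}$. It can be reached using loss values alone. When $\kappa$ is large, trace norm regularization with a fixed output kernel misses it by a factor of order at least $\sqrt\kappa$.

Three limitations remain. First, Thm. 3 is asymptotic in $n$ for a fixed loss and kernel, and concerns exact minimizers of (2). Second, we do not know whether some kernel always attains (5) on the whole class $\{\Gamma(\rho)\le\Gamma\}$. Third, Alg. 1 has one constraint per prediction. For exponentially large $\mathcal Z$, checking these constraints means maximizing a quadratic function of the losses, which can be harder than decoding.

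# Appendix

- App. A proves Prop. 1 and Thm. 2.
- App. B proves the lower bound for trace norm regularization.
- App. C proves the excess risk bound for Alg. 1.
- App. D proves the minimax bounds.
- App. E states two known concentration inequalities.

## A Loss Trick

**Proof of Prop. 1.** For the first claim, take $S=\mathsf qG_*^*$ and $c_z=a_z/\mathsf q$.

For the second, let $S$ and $c_z$ be as in Def. 3, and let $t>0$. The vectors $a_z=(c_z,te_z)\in\mathcal K\oplus\mathbb R^{\mathcal Z}$ are linearly independent. Let $\psi(y)$ be the unique vector in their span with $\langle a_z,\psi(y)\rangle=\ell(z,y)$ for all $z$. Then $g_*(x)$ is the projection of $(S^*\phi(x),0)$ onto that span, since both have the same inner product with each $a_z$. Hence $\mathsf q\|G_*\|_*\le\sqrt{1+t^2}\,\|S\|_*$. Let $t\to0$. ∎

**Proof of Thm. 2.** The operator $D$ is invertible on $\hat{\mathcal H}$, so the problem defining $J$ is strictly feasible. By duality,
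$$J(N)=\sup_{\|DY\|\le1}\ \langle Y,N^{-1/2}\rangle_{\sf HS}-\varepsilon\|Y\|_* .$$
By density we may restrict to invertible $Y$. Replacing $Y$ by $YO$ with $O$ orthogonal changes neither the constraint nor $\|Y\|_*$. Maximizing over $O$ turns the first term into
$$\|Y^*N^{-1/2}\|_*=\operatorname{tr}\big[(Y^{-1}N\,(Y^*)^{-1})^{-1/2}\big].$$
This is convex in $N$, being the trace of a convex function of a linear image of $N$. Thus $J$ is convex, and it is continuous on the positive definite cone.

Since $\|N^{-1/2}\|\le\varepsilon+\|D\|J(N)$, the sublevel sets of $J$ in the feasible set are compact. The feasible set contains small multiples of $I$, so the minimum is attained. The formula for $\hat f$ follows by substituting the definition of $b_z$. ∎

## B Theoretical Analysis: Fixed Output Kernels

Equip $\mathbb R^n$ with $\langle r,r'\rangle_n=\frac1n\sum_ir_ir'_i$, and identify a function of $x$ with the vector of its values on the sample. Define
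$$\Phi w=(\langle w,\phi(x_i)\rangle)_i,\qquad\Psi a=(\langle a,\psi(y_i)\rangle)_i ,$$
so that $\hat C=\Phi^*\Phi$ and $\hat Z=\Psi^*\Phi$. Let $\Pi$ be the orthogonal projector onto the vectors that are functions of $x$.

**Lemma 6.** *Let $\hat G=\hat G_\lambda$ and $R=\hat Z-\hat G\hat C$.*

*(a) We have $\|R\|\le\lambda$. Moreover, $\Phi\hat G^*=H\Psi$ for a self-adjoint $H$ with $0\preceq H\preceq\Pi$.*

*(b) If $\lambda>0$, then $\hat G=\Omega'R$ for some $\Omega'\succeq0$. Every unit vector in the range of $\hat G^*$ equals $R^*u/\lambda$ for a unit vector $u$.*

*(c) Let $\lambda,\mu>0$ and $w\in\mathcal H_X$, and put $t=\|\hat Zw\|+\lambda\|(\hat C-\mu)w\|/\mu$. Then*
$$\|\hat G\hat Cw\|\le t,\qquad\|H\Phi w\|_n\le\frac{\sqrt\mu\;t}{2\lambda}.$$

**Proof.** For $\lambda=0$ we have $R=0$, and $H$ is the projector onto the range of $\Phi$.

Let $\lambda>0$ and write the singular value decomposition $\hat G=\sum_ks_ku_k\otimes w_k$ with $s_k>0$. Optimality means $R\in\lambda\,\partial\|\hat G\|_*$, that is,
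$$\|R\|\le\lambda,\qquad Rw_k=\lambda u_k,\qquad R^*u_k=\lambda w_k .$$
Put $\Omega=(\hat G^*\hat G)^{1/2}/\lambda$ and $\Omega'=(\hat G\hat G^*)^{1/2}/\lambda$. Then $\hat G=\Omega'R=R\Omega$ and $\hat G^*R=\lambda^2\Omega$. Part (b) follows.

With $K=\Phi\Omega\Phi^*$, the identity $\hat G^*=\Omega R^*$ gives $\Phi\hat G^*=K(\Psi-\Phi\hat G^*)$. So (a) holds with $H=K(I+K)^{-1}$.

For (c), let $p=\hat G\hat Cw$, so that $Rw=\hat Zw-p$. Since $H^2\preceq K$,
$$\lambda^2\|H\Phi w\|_n^2\le\langle p,R\hat Cw\rangle=\mu\langle p,\hat Zw-p\rangle+\langle p,R(\hat C-\mu)w\rangle\le\mu\|p\|\,(t-\|p\|).$$
The left side is nonnegative, so $\|p\|\le t$. The right side is at most $\mu t^2/4$. ∎

**Proof of Thm. 3.** Asymptotic notation may depend on the loss, the embedding and $\gamma$. It is uniform over the values of $\lambda$ considered in each step.

**Step 1: the distribution.** Choose $z^\circ$ attaining $\mathsf q_0$, and put $u=P_0a_{z^\circ}/\mathsf q_0$ and $v_z=\langle a_z,u\rangle$. We can write $u=\sum_y\pi(y)\psi(y)$ with $\sum_y\pi(y)=0$. By the choice of $u$ and Def. 2,
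$$|v_z|\le\mathsf q_0,\qquad\max_zv_z=\mathsf q_0,\qquad\min_zv_z\le0 .$$

Choose $y^\circ$ attaining $\mathsf m_0$, and put
$$v'_z=\ell(z,y^\circ),\qquad u'=\tfrac12\big(\psi(y^\circ)-\psi(\bar y^\circ)\big),\qquad a^\circ=P_1\psi(y^\circ)/\mathsf m_0^2 .$$
By Def. 2, $v'_z$ is not constant in $z$. The function $y\mapsto\langle a^\circ,\psi(y)\rangle$ changes sign under reversal and equals $1$ at $y^\circ$. Also $\|a^\circ\|=1/\mathsf m_0$. Set
$$\tau=\frac{\sqrt{\gamma\mathsf m_0}}{10\,n^{1/4}},\qquad\lambda_0=\frac{\mathsf m_0}{20\sqrt n},\qquad d=2\lceil n^{2/3}\rceil .$$

The inputs consist of a set $A$ of $d$ points, each of probability $1/(2d)$, and a set $B=\{x_+,x_-\}$ of two points, each of probability $1/4$. Let $s_A$ equal $1$ on half of $A$, $-1$ on the other half, and $0$ on $B$. Let $s_B(x_\pm)=\pm1$, and $s_B=0$ on $A$. With orthonormal vectors $e_0,e_1,w_A,w_B,(e_x)_{x\in A}$, define
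$$\phi(x)=\tfrac12e_0+\tfrac12(1_A-1_B)(x)\,e_1+\tfrac121_A(x)\,e_x+n^{-1/6}s_A(x)\,w_A+\tfrac\tau\gamma s_B(x)\,w_B .$$

Let $\nu$ put mass $2\tau(|\pi(y)|+|\pi(\bar y)|)$ on each label $y$, and split the remaining mass equally between $y^\circ$ and $\bar y^\circ$. It is invariant under reversal. Define
$$\rho_n(\cdot\mid x)=\nu+n^{-1/5}s_A(x)\,\frac{\delta_{y^\circ}-\delta_{\bar y^\circ}}2+\tau\big(\tfrac12+s_B(x)\big)\pi .$$
For large $n$ this is a probability distribution and $\|\phi\|\le1$. With $g_0=\mathbb E\,\psi(y)$, we get
$$G_*=2g_0\otimes e_0+n^{-1/30}u'\otimes w_A+\gamma\,u\otimes w_B,\qquad h_z=n^{-1/5}s_Av'_z+\tau\big(\tfrac12+s_B\big)v_z .\tag{7}$$
The claims on the rank and trace norm of $G_*$ follow. In Def. 3, take $c_z=(v_z/\mathsf q_0,\,v'_z)/\sqrt2$, and let $S$ have columns $\sqrt2\,\mathsf q_0(\gamma w_B+\tau e_0)$ and $\sqrt2\,n^{-1/30}w_A$. This gives $\Gamma(\rho_n)\le\sqrt2\,\mathsf q_0\gamma+o(1)$.

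**Step 2: decomposition of the scores.** Let $n_x$ be the number of sample points equal to $x$, and let $\bar n=n/(2d)\sim n^{1/3}/4$. By Chernoff's bound, $n_x=(1+o_P(1))\bar n$ uniformly over $A$, and $n_{x_\pm}/n\to1/4$ in probability. In particular, with probability tending to one every input is observed.

Put $\ell_z=\Psi a_z$, $\eta=\Psi a^\circ$ and $r_z=\ell_z-v'_z\eta$. By Lemma 6(a), the fitted scores are
$$\hat h_z=H\ell_z=v'_z\,H\eta+H\Pi r_z .\tag{8}$$

The entries of $r_z$ are bounded and vanish when $y_i\in\{y^\circ,\bar y^\circ\}$. Their conditional variance is therefore $O(\tau)$. Since $\Pi$ has rank at most $d+2$, the centered part of $\Pi r_z$ has expected squared norm $O(\tau d/n)=o(\tau^2)$.

The conditional mean of $r_z$ is $\tau(\frac12+s_B)(v_z-v'_z\langle a^\circ,u\rangle)$. The last factor has absolute value at most $\mathsf q_0+1/\mathsf m_0\le1.05\,\mathsf q_0$, and $\|\frac12+s_B\|_n^2\to3/4$. Hence, with probability tending to one,
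$$\max_z\|\Pi r_z\|_n\le\tau\mathsf q_0 .\tag{9}$$

It remains to show that $\Delta(\hat f_\lambda)\ge\tau\mathsf q_0/16$ in each of three ranges of $\lambda$.

**Step 3: $0\le\lambda\le\lambda_0$.** For $x\in A$, let $\bar\eta_x$ and $\hat\eta_x$ be the values of $\Pi\eta$ and $H\eta$ at $x$. The vector $R^*a^\circ=\Phi^*(\eta-H\eta)$ has norm at most $\lambda_0/\mathsf m_0=1/(20\sqrt n)$. Its coordinate along $e_x$ is $n_x(\bar\eta_x-\hat\eta_x)/(2n)$. Therefore
$$\frac1d\sum_{x\in A}\bar n\,(\bar\eta_x-\hat\eta_x)^2\le\frac{1+o_P(1)}{50}.$$
So $\sqrt{\bar n}\,|\bar\eta_x-\hat\eta_x|>1/2$ on at most a fraction $0.08+o_P(1)$ of $A$.

Given the inputs, the $\bar\eta_x$ are independent averages of bounded variables. These variables have mean $O(n^{-1/5})=o(\bar n^{-1/2})$ and variance $1+o(1)$. By the Berry–Esseen theorem and the law of large numbers, the fraction of $A$ on which $s_A(x)\sqrt{\bar n}\,\bar\eta_x\le-1$ converges in probability to $\mathbb P(\mathcal N(0,1)\le-1)>0.158$. Thus, with probability tending to one,
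$$s_A(x)\,\hat\eta_x\le-\frac1{2\sqrt{\bar n}}\quad\text{on at least }7\%\text{ of }A .$$

By (9) and Markov's inequality, $\max_z|(H\Pi r_z)(x)|\le n^{-1/5}=o(\bar n^{-1/2})$ outside a vanishing fraction of $A$. The distinct values of $v'_z$ are separated by a fixed gap. So, by (8), the prediction maximizes $s_A(x)v'_z$ on at least $6\%$ of $A$.

By (7), the excess risk at each such point is at least $n^{-1/5}(\max_zv'_z-\min_zv'_z)-O(\tau)$. Hence $\Delta(\hat f_\lambda)$ is at least of order $n^{-1/5}$, which exceeds $\tau\mathsf q_0/16$ for large $n$.

**Step 4: $\lambda_0\le\lambda\le n^{-3/10}$.** Put $\mu=\tau^2/(2\gamma^2)$. Then
$$\Phi w_B=\sqrt{2\mu}\,s_B,\qquad\mathbb E\,\hat Cw_B=\mu w_B,\qquad\mathbb E\,\hat Zw_B=\mu\gamma u .$$
Both $\hat Cw_B$ and $\hat Zw_B$ are averages of independent vectors of norm $O(\tau)$. They therefore deviate from their means by $O_P(n^{-3/4})$. Since $\mu$ is of order $n^{-1/2}$, the number $t$ in Lemma 6(c), with $w=w_B$, satisfies
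$$t=\mu\gamma+O_P(n^{-3/4}+\lambda n^{-1/4})=(1+o_P(1))\,\mu\gamma,\qquad\mu\gamma=\lambda_0/10 .$$
The lemma now gives
$$\|Hs_B\|_n\le\frac{1+o_P(1)}{20\sqrt2},\qquad|\langle s_B,H\eta\rangle_n|=\frac\gamma\tau\,|\langle\hat G\hat Cw_B,a^\circ\rangle|\le(1+o_P(1))\frac{\tau}{2\mathsf m_0}.$$
Combining these with (8), (9) and $\mathsf q_0\mathsf m_0\ge20$, we obtain
$$2|\langle s_B,\hat h_z\rangle_n|\le\Big(\frac1{20}+\frac1{10\sqrt2}+o_P(1)\Big)\tau\mathsf q_0 .$$

Next, $1_B=\Phi(e_0-e_1)$, so
$$\langle1_B,\ell_z-\hat h_z\rangle_n=\langle e_0-e_1,R^*a_z\rangle=O(\lambda)=o(\tau).$$
Also $\langle1_B,\ell_z\rangle_n=\tau v_z/4+O_P(n^{-1/2})$. The indicator of $x_-$ is $(1_B-s_B)/2$, and its empirical mean tends to $1/4$. Since $\frac1{20}+\frac1{10\sqrt2}<\frac18$, with probability tending to one
$$|\hat h_z(x_-)-\tau v_z/2|\le\tau\mathsf q_0/8\quad\text{for all }z .$$

The prediction $\hat z$ at $x_-$ therefore satisfies $v_{\hat z}\le\min_zv_z+\mathsf q_0/2\le\mathsf q_0/2$. But $h_z(x_-)=-\tau v_z/2$, so the excess risk at $x_-$ is at least $\tau\mathsf q_0/4$. Hence $\Delta(\hat f_\lambda)\ge\tau\mathsf q_0/16$.

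**Step 5: $\lambda\ge n^{-3/10}$.** With probability tending to one, $\|\hat Z-G_*\hat C\|\le n^{-3/10}/2$. Comparing the objective (2) at $\hat G$ and at $G_*$ then gives $\|\hat G\|_*\le3\|G_*\|_*=O(1)$.

Let $P=I-e_0\otimes e_0$. By Lemma 6(b),
$$RP+\Omega'(RP)(P\hat CP)=\hat ZP-\hat G(I-P)\hat CP .$$
The second term on the left has nonnegative Hilbert–Schmidt inner product with $RP$. Hence
$$\|RP\|_{\sf HS}\le\|\hat ZP\|_{\sf HS}+\|\hat G\|\,\|P\hat Ce_0\| .$$

The images of $e_1,w_A,w_B,e_x$ under $\mathbb E\hat Z$ have norms $0$, $O(n^{-11/30})$, $O(n^{-1/2})$ and $O(1/d)$, respectively. Moreover $\|PCe_0\|=O(d^{-1/2})$, and the sampling errors of $\hat Z$ and $\hat C$ are $O_P(n^{-1/2})$ in Hilbert–Schmidt norm. Thus $\|RP\|=O_P(n^{-1/3})$, which is at most $\lambda/10$ with probability tending to one.

By Lemma 6(b), every unit vector $w$ in the range of $\hat G^*$ then has $\|Pw\|\le1/10$. This range therefore has dimension at most one, and $\langle w,\phi(x)\rangle$ has the same strict sign at all inputs. It follows that the prediction is a constant $z$; this also holds if $\hat G=0$. By (7),
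$$\Delta(\hat f_\lambda)\ge\frac14\Big[\frac{3\tau}2\big(v_z-\min_{z'}v_{z'}\big)+\frac\tau2\big(\max_{z'}v_{z'}-v_z\big)\Big]\ge\frac{\tau\mathsf q_0}8 .$$
This completes the proof of (4).

**Final step: comparison with $\kappa$.** We may assume that the $\psi(y)$ span $\mathcal H_Y$, so that $I-P_0$ has rank at most one. Reversibility gives $P_1a_z=a_z$. Discard the labels with $\ell(\cdot,y)=0$, which do not affect $\kappa$. On the other labels,
$$\ell(z,y)=\langle P_0a_z,P_1\psi(y)\rangle+\langle(I-P_0)a_z,P_1\psi(y)\rangle .$$
The first matrix has factorization norm at most $\mathsf q_0\mathsf m_0$. The second has rank at most one, so its factorization norm equals its largest absolute entry, which is at most $1+\mathsf q_0\mathsf m_0$. Thus $\kappa\le2\mathsf q_0\mathsf m_0+1$.

If $\kappa\ge41$, this gives $\mathsf q_0\mathsf m_0\ge20\kappa/41\ge20$. Taking $\gamma=\Gamma/(2\mathsf q_0)$ in (4) yields (5). ∎

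## C Theoretical Analysis: Algorithm 1

Let $\xi_{z,i}=\ell(z,y_i)-h_z(x_i)$ and $\zeta_z=\hat C_\mu^{-1/2}\,\frac1n\sum_i\xi_{z,i}\phi(x_i)$.

**Lemma 7.** *With the parameters of Thm. 4, $\sup_z\|\zeta_z\|\le\varepsilon$ with probability at least $1-\delta/2$.*

**Proof.** Condition on the inputs. We have $\|\zeta_z\|^2=\xi_z^\top M\xi_z$, where $M_{ij}=n^{-2}\langle\phi(x_i),\hat C_\mu^{-1}\phi(x_j)\rangle$. The nonzero eigenvalues of $M$ are those of $\hat C\hat C_\mu^{-1}/n$. Hence $\|M\|\le1/n$ and $\operatorname{tr}M\le1/(n\mu)$. In particular,
$$\mathbb E\|\zeta_z\|^2\le\sigma^2/(n\mu)=L/n .$$

Both $\|\zeta_z\|$ and $\sup_z\|\zeta_z\|$ are maxima of sums $\sum_it_i\xi_{z,i}$ with $\sum_it_i^2\le1/n$. Changing $y_i$ lowers such a maximum by at most $2|t_i|$, where $t$ is a maximizing vector. So Lemma 10 applies to both with $v=4/n$.

If the minimum in $L$ is $\log|\mathcal Z|$, a union bound gives $\sup_z\|\zeta_z\|\le(1+\sqrt8)\sqrt{L/n}\le\varepsilon$ with the required probability.

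Otherwise, take any embedding and put $\chi_i=\psi(y_i)-g_*(x_i)$ and $\Xi=\sum_{i,j}M_{ij}\,\chi_i\otimes\chi_j$. Then $\|\zeta_z\|^2=\langle a_z,\Xi a_z\rangle$. The $\chi_i$ are independent and centered, with $\mathbb E\|\chi_i\|^2\le\mathsf m^2$ and $\|\chi_i\|\le2\mathsf m$. Expanding the square,
$$\mathbb E\|\Xi-\mathbb E\Xi\|_{\sf HS}^2\le4\mathsf m^4\|M\|_{\sf HS}^2\le\frac{4\mathsf m^4}{n^2\mu}.$$
Taking the infimum over embeddings and using $L\ge64\kappa^4/\sigma^2$, we get
$$\mathbb E\sup_z\|\zeta_z\|^2\le\frac Ln+\frac{2\kappa^2\sqrt L}{n\sigma}\le\frac{5L}{4n}.$$
Lemma 10 concludes the proof, since $\sqrt{5/4}+\sqrt8<4$. ∎

**Proof of Thm. 4.** Put $\beta=9\log(2n/\delta)/n$. By Lemmas 7 and 9, with probability at least $1-\delta$,
$$\sup_z\|\zeta_z\|\le\varepsilon,\qquad C\preceq2(\hat C+\beta I).$$
We work on this event. It does not depend on the representation in Def. 3, so it suffices to prove (6) with $\Gamma=\|S\|_*$ for any admissible $S$ and $c_z$. We extend $D$ by zero on $\hat{\mathcal H}^\perp$, so that $b_z=DSc_z+\zeta_z$.

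**Step 1: a feasible ellipsoid.** Let $W=[DS,\ \varepsilon I]:\mathcal K\oplus\hat{\mathcal H}\to\hat{\mathcal H}$ and $N_0=(WW^*)^{-1}$. Then $N_0\preceq\varepsilon^{-2}I$ and $\|N_0^{1/2}W\|\le1$. Since $b_z=W(c_z,\zeta_z/\varepsilon)$, we have $\langle b_z,N_0b_z\rangle\le2$. So $N_0$ is feasible.

Let $F_0$ be $SS^*DN_0^{1/2}$ followed by the projection onto $\hat{\mathcal H}$. Since $\|S^*DN_0^{1/2}\|\le1$, we have $\|F_0\|_*\le\Gamma$. Moreover $DF_0-N_0^{-1/2}=-\varepsilon^2N_0^{1/2}$ has norm at most $\varepsilon$. Therefore
$$\|\hat F\|_*\le J(N_0)\le\Gamma .$$

**Step 2: one ellipsoid contains all the errors.** Let $\hat c_z=\hat N^{1/2}b_z$, so that $\|\hat c_z\|^2\le2$. Let $Q=[\hat F,\,-S]$ and $\theta_z=Q(\hat c_z,c_z)$. Then $\hat h_z(x)-h_z(x)=\langle\theta_z,\phi(x)\rangle$, and
$$\|D\theta_z\|=\|(D\hat F-\hat N^{-1/2})\hat c_z+\zeta_z\|\le(1+\sqrt2)\,\varepsilon .$$
Set $E=I+\varepsilon^{-2}Q^*D^2Q$ and $U=QE^{-1/2}$. Then
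$$\|U\|_*\le2\Gamma,\qquad\|DU\|\le\varepsilon .\tag{10}$$
We have $\theta_z=U\omega_z$, where $\omega_z=E^{1/2}(\hat c_z,c_z)$ satisfies $\|\omega_z\|^2\le3+(1+\sqrt2)^2<9$. By (1),
$$\Delta(\hat f)\le6\,\mathbb E_x\|U^*\phi(x)\|\le6\|C^{1/2}U\|_{\sf HS}\le6\big(2\|\hat C^{1/2}U\|_{\sf HS}^2+8\beta\Gamma^2\big)^{1/2}.\tag{11}$$

**Final step.** For $t\ge\mu$, let $P_t$ project onto the eigenvectors of $\hat C$ with eigenvalue greater than $t$. Its rank is at most $1/t$, and $\hat C\preceq2D^2$ on its range. So (10) gives
$$\|P_t\hat C^{1/2}U\|_{\sf HS}^2\le2\varepsilon^2/t .$$
On the complement, $\hat C=\hat C_\mu^{1/2}D$ and $\hat C_\mu\preceq2tI$. Hence
$$\|(I-P_t)\hat C^{1/2}U\|_{\sf HS}^2\le\|U\|_*\,\|(I-P_t)\hat CU\|\le2\Gamma\varepsilon\sqrt{2t}.$$
Choose $t=\max\{\mu,(\varepsilon/\Gamma)^{2/3}\}$; if $\Gamma=0$ there is nothing to prove. We obtain
$$\|\hat C^{1/2}U\|_{\sf HS}^2\le3\Gamma\varepsilon\sqrt\mu+5(\Gamma\varepsilon^2)^{2/3}\le\frac{12\,\Gamma\sigma}{\sqrt n}+32\Big(\frac{\Gamma L}n\Big)^{2/3}.$$
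Substituting in (11) gives (6). ∎

## D Theoretical Analysis: Minimax Rates

The lower bounds use the standard testing arguments of Assouad and Fano (see Tsybakov, 2009). Throughout, the input is uniform on $d$ orthonormal vectors.

For the top-one loss, assign an item $j(x)$ to each input and let
$$\rho(y\mid x)=2^{-T}(1+\tau y_{j(x)}),\qquad0<\tau\le1 .\tag{12}$$
Then $h_z(x)=-\tau\,1\{z=j(x)\}$. In the linear embedding, $G_*$ maps $x$ to $\tau e_{j(x)}$.

**Lemma 8.** *Let the $j(x)$ be independent, each uniform on a set of $k\ge2$ items. If $n\tau^2/d\le(\log k)/8$, then every estimator has average excess risk at least $\tau/4$.*

**Proof.** Fix $x$. Compare the joint law of $j$ and the sample with the law in which the labels at $x$ are uniform. The Kullback–Leibler divergence is at most $n\tau^2/d$. Under the second law, $\hat f(x)=j(x)$ has probability at most $1/k$. Under the first, it therefore has probability at most $3/4$: use Pinsker's inequality for $k\le3$, and Fano's bound $\frac18+\frac{\log2}{\log k}$ for $k\ge4$. Each error costs $\tau$. ∎

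**Proof of Thm. 5.** The upper bounds in (i) and (ii) follow from Thm. 4 with $\sigma=1$ and $\delta=1/n$, together with $\Delta\le2$. Indeed, for $1\le\Gamma\le\sqrt n/\log n$, both $(\Gamma\log n/n)^{1/3}$ and $\Gamma\sqrt{\log n/n}$ are $\lesssim\sqrt\Gamma\,n^{-1/4}$.

*Lower bound in (i).* Put $r_1=\min\{1,\sqrt\Gamma\,n^{-1/4}\}$, $\tau=r_1/2$ and $d=\lceil8n\tau^2\rceil$. Choose $y^\circ$ with $\max_z|\ell(z,y^\circ)|=1$. Given independent uniform signs $s(x)$, let the label be $y^\circ$ with probability $(1+\tau s(x))/2$, and $\bar y^\circ$ otherwise. Then $h_z(x)=\tau s(x)\ell(z,y^\circ)$, so
$$\Gamma(\rho)^2\le\tau^2d\le8n\tau^4+\tau^2\le\Gamma^2 .$$

For any prediction at $x$, the excess risks under the two values of $s(x)$ sum to at least $\tau$, by Def. 2. By Pinsker's inequality, each of the two sample laws is within total variation $1/4$ of the law with $s(x)=0$. The average excess risk is thus at least $\tau/4$. This gives $\mathfrak M_n(\Gamma)\ge r_1/8$ for every $n$.

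*Lower bound in (ii).* Put $r_2=\min\{1,(\Gamma\log T/n)^{1/3}\}$. By the previous bound we may assume $r_2>r_1$. Then $r_2^4>\Gamma^2/n$, so
$$\Gamma/r_2<nr_2^3/\Gamma\le\log T .$$
Take $d=\lceil\Gamma/r_2\rceil$ and $\tau=r_2/4$. Give the $d$ inputs disjoint sets of $k=\lfloor T/d\rfloor$ items. Since $T\ge25$, we have $k\ge\sqrt T$. Then
$$\Gamma(\rho)\le\|G_*\|_*=\tau d\le\Gamma,\qquad\frac{n\tau^2}d\le\frac{\log T}{16}\le\frac{\log k}8 .$$
Lemma 8 gives $\mathfrak M_n(\Gamma)\ge r_2/16$.

*Lower bound in (iii).* Take $k=T$ and
$$\tau=\tfrac12\min\{1,\sqrt\Gamma\,(\log T/n)^{1/4}\},\qquad d=\lceil8n\tau^2/\log T\rceil .$$
Then $\tau\sqrt d\le\Gamma$, and Lemma 8 applies.

On this design, ridge regression with any positive parameter predicts $\operatorname{argmin}_z\sum_{i:\,x_i=x}\ell(z,y_i)$. Its risk at $x$ depends on $j$ only through $j(x)$. Its average risk is therefore unchanged if all the $j(x)$ equal one uniformly drawn item. In that case $G_*$ has rank one and trace norm $\tau\sqrt d\le\Gamma$. Some item thus gives risk at least $\tau/4$.

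The same parameters justify the remark on convex hulls in Sec. 4.1. For $\omega\in\{\pm1\}^T$, let $\rho_\omega$ give the labels $\pm\omega$ the probabilities $(1\pm\tau\omega_{j(x)})/2$. Then $\Gamma(\rho_\omega)\le\tau\sqrt d\le\Gamma$. The average of $\rho_\omega$ over $\omega$ is exactly (12), to which Lemma 8 applies.

*Upper bound in (iii).* The ridge weights are $\alpha_i(x)=\frac1n\langle\phi(x_i),\hat C_\lambda^{-1}\phi(x)\rangle$, and
$$\hat h_z(x)-h_z(x)=-\lambda\langle Sc_z,\hat C_\lambda^{-1}\phi(x)\rangle+\sum_i\alpha_i(x)\,\xi_{z,i}.$$
When $C\preceq2\hat C_\lambda$, the supremum over $z$ of the absolute value of the first term has $L^2$ norm at most
$$\lambda\|C^{1/2}\hat C_\lambda^{-1}S\|_{\sf HS}\le\sqrt{2\lambda}\,\|S\|_* .$$
Since $\sum_i\alpha_i(x)^2\le1/(n\lambda)$, Hoeffding's lemma bounds the expected supremum of the absolute value of the second term by $\sqrt{2\log(2T+2)/(n\lambda)}$. Take $\lambda=\Gamma^{-1}\sqrt{\log T/n}$. For large $n$, Lemma 9 applies with $\delta=1/n$, and (1) concludes the proof. ∎

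## E Auxiliary Lemmas

**Lemma 9** (Rudi et al., 2013, Lemma 3.6 of the extended version). *Let $\|\phi\|\le1$, $n>3$ and $t\ge\frac9n\log\frac n\delta$. Then $C\preceq2(\hat C+tI)$ with probability at least $1-\delta$.*

The cited statement assumes $t\le\|C\|$. For larger $t$ the conclusion is immediate.

**Lemma 10** (Boucheron et al., 2013, Thm. 6.7). *Let $X$ be a function of $n$ independent random variables, and let $X_i$ be its infimum over the $i$-th argument. If $\sum_i(X-X_i)^2\le v$ almost surely, then $\mathbb P(X>\mathbb EX+t)\le e^{-t^2/(2v)}$ for all $t>0$.*
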